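# The Limits of Constant Regret in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nair, Patil and Sinha showed that a causal bandit admits constant expected cumulative regret if the distribution of the reward's parents is known under every intervention and these distributions have a common support. We determine how much of this knowledge can be dropped, and how small the constant can be.

Suppose the parents take $K\ge3$ joint values, each of $N$ interventions can be the unique best one, and the table of parent distributions has rank $K$. We prove that at most $K-1+\lfloor (N-2)/(K-2)\rfloor$ of the table's $N(K-1)$ parameters can be left unknown. With one more, whatever form the prior knowledge takes, every algorithm that observes the parents and the reward has logarithmic regret on some instance. An example attains this number exactly for all $N\ge K$.

Next, we show that the optimal constant is $\Theta\big(\frac K\Delta\log\frac1{K\delta}\big)$, where $\Delta$ is the gap and $\delta\le 1/(2K)$ is the smallest parent probability. The original bound is quadratic in $1/\delta$. Finally, we disprove the conjecture of Nair, Patil and Sinha on the worst-case regret of their algorithm.

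## 1 Introduction

In the causal bandit problem [LLR16], a learner repeatedly intervenes on a causal Bayesian network in order to maximize a reward variable $Y$. Interventions affect $Y$ only through its parents $Pa(Y)$, so a sample collected under one intervention carries information about the others. To use this information, many algorithms take as input the distribution of $Pa(Y)$ under every intervention. We call this input the *table*.

Given the table, Lu, Meisami, Tewari and Yan [LMTY20] obtained regret $\widetilde O(\sqrt{KT})$ in $T$ rounds, where $K$ is the number of joint values of the parents. Nair, Patil and Sinha [NPS21, Theorem 4] proved that if the rows of the table also have a common support, then their algorithm `C-UCB-2` has regret bounded independently of $T$. They singled out knowledge of the table as a practical limitation and asked what can be guaranteed without it. They also conjectured that `C-UCB-2` matches the worst-case bound of [LMTY20].

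An example from marketing shows that constant regret can survive a good deal of ignorance. A shop displays $K$ offers in an order of its choice, so there are $K!$ interventions. Each customer is interested in a random nonempty set of offers, opens the first of these in the displayed order, and buys with a probability that depends on the offer opened. The shop does not know the distribution of interests, and hence knows no entry of the table. It does know that offers should be sorted by purchase probability. We will see that this suffices for constant regret.

How large can the uncertainty about the table be before constant regret becomes impossible? We answer this question exactly.

### 1.1 Our Contributions

**What must be known**: In Section 3 the algorithm is told only that the table lies in a given class. The class is arbitrary and may tie the interventions together in any way. Suppose the $N$ rows of each table are the vertices of a polytope of dimension $d\ge2$. We prove that the largest number of free parameters of a class that admits constant regret is exactly
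$$D(N,K,d)=K-1+\Big\lfloor\frac{N-2}{d-1}\Big\rfloor .$$
Any class with more parameters forces regret $\Omega(\log T)$ (Theorem 1), and some class with this many admits constant regret (Theorem 2). For example, with four binary parents, $100$ interventions and a table of full rank, at most $22$ of the $1500$ parameters can be unknown.

**How small the constant can be**: In Section 4 we determine the optimal regret up to an absolute factor, in terms of the horizon, the gap and the smallest probability of each parent value (Theorems 3 and 4). The algorithm never reads the table. It only needs to know which intervention is best for a given reward mechanism.

**The worst case of `C-UCB-2`**: We give an instance with one binary parent and two interventions on which its regret is linear in $T$ (Theorem 5).

## 2 Model and Notations

We work in the non-budgeted model of [NPS21, Section 5]. Let $\mathcal A$ be a set of $N$ interventions, also called arms. Let $\mathcal S$ be the common support of the parent distributions, and let $K=|\mathcal S|\ge2$. A *table* $P$ has positive entries
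$$P_a(\mathbf y)=\mathbb P(Pa(Y)=\mathbf y\mid do(a)),\qquad a\in\mathcal A,\ \mathbf y\in\mathcal S .$$
As in [NPS21], we write $c_{\mathbf y}=\min_aP_a(\mathbf y)$ and $\delta=\min_{\mathbf y}c_{\mathbf y}$. The unknown *reward vector* $\mu\in[0,1]^{\mathcal S}$ has entries $\mu_{\mathbf y}=E[Y\mid Pa(Y)=\mathbf y]$.

In round $t$ a possibly randomized algorithm plays an arm $a_t$. It observes the parent value $Z_t\sim P_{a_t}$ and the reward $Y_t\sim\text{Bernoulli}(\mu_{Z_t})$, and nothing else. This is the feedback used by `C-UCB-2`. It is all the feedback there is when the graph consists of one $N$-valued intervenable node, the parents of $Y$, and $Y$. Every table arises from such a graph.

The gap of arm $a$ is $\Delta_a=\max_b\langle P_b,\mu\rangle-\langle P_a,\mu\rangle$, and the expected cumulative regret is
$$R_T(P,\mu)=E\sum_{t\le T}\Delta_{a_t}.$$
We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

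**Classes of tables**: The algorithm's prior knowledge is a set $\mathcal P$ of tables that contains the true one. The class $\mathcal P$ *admits constant regret* if some algorithm has $\sup_TR_T(P,\mu)<\infty$ for every $P\in\mathcal P$ and every $\mu$. In these terms, Theorem 4 of [NPS21] says that a class consisting of one table admits constant regret.

A class *has $u$ free parameters* if it contains the image of a nonempty open subset of $\mathbb R^u$ under a continuous injective map.

**The polytope of a table**: An arm whose row is a convex combination of the other rows never needs to be played, so we do not count such arms. We call $P$ an *$(N,K,d)$-table* if its rows are distinct and are the vertices of a $d$-dimensional polytope. Equivalently, $P$ has rank $d+1$ and every arm is the unique best arm for some $\mu$. We identify the arms with the vertices. Since $d=1$ forces $N=2$, we assume in Section 3 that $2\le d\le K-1$ and $N\ge d+1$.

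**Best responses**: A *best-response map* for $P$ is a function $\mathrm{BR}:\mathbb R^{\mathcal S}\to\mathcal A$ such that $\mathrm{BR}(x)\in\arg\max_a\langle P_a,x\rangle$ for all $x$.

## 3 Constant Regret with Partially Known Parent Distributions

### 3.1 The lower bound

**Theorem 1.** *Let $\mathcal P$ be a class of $(N,K,d)$-tables with more than $D(N,K,d)$ free parameters. Then there are $P,P'\in\mathcal P$, a reward vector $\mu\in[\frac14,\frac34]^{\mathcal S}$ and a constant $\alpha>0$ such that, for all large $T$, every algorithm satisfies*
$$\max\{R_T(P,\mu),\,R_T(P',\mu)\}\ \ge\ \alpha\log T .$$
*If $d\ge3$ and the polytopes of the tables in $\mathcal P$ are simplicial (all their facets are simplices), then the same holds as soon as $\mathcal P$ has more than $K$ free parameters.*

The proof is in Section 6.2. An algorithm with constant regret learns little beyond $\mu$ and the row of the best arm. That one row must therefore determine the shape of the polytope near the corresponding vertex, and in particular the hyperplanes of all facets through it. These hyperplanes constrain the other vertices, whose rows determine further facets. We show that this propagation can stall at most $(N-2)/(d-1)$ times, and that one entry of the table restarts it each time.

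Observe that Theorem 1 needs no smoothness or convexity of $\mathcal P$, and that it allows the best-response map to vary over the class. It holds even for algorithms that are told $\mu$ and $T$. It also applies to every small neighbourhood in the parameter space, so knowing each parameter to a high but finite accuracy does not help.

### 3.2 A matching example

**Theorem 2.** *For all $2\le d\le K-1$ and $N\ge d+1$ there is a class of $(N,K,d)$-tables with $D(N,K,d)$ free parameters that admits constant regret. On this class a single algorithm has $R_T=O(\min\{K/\Delta,\sqrt{KT}\})$ for all $T$, where $\Delta$ is the smallest positive gap.*

The proof is in Section 6.3. The tables in this class share a best-response map, and by Theorem 3 below every such class admits constant regret. Two natural classes have the same property.

*Unknown baseline and compliance.* Let $P^0$ be a known table. Suppose an intervention takes effect with an unknown probability $\rho\in(0,1)$, and otherwise the parents follow an unknown positive distribution $q$. Then $P_a=\rho P^0_a+(1-\rho)q$ has the same best responses as $P^0$. This class has $K$ free parameters, so the second claim of Theorem 1 is also sharp.

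*Ordering offers.* In the example of Section 1, suppose every nonempty interest set has positive probability. Sorting the offers by $x$ is a best response to $x$, because it gives each customer the best offer in their set. It is the only best response when the entries of $x$ are distinct. The table determines the probability that the interest set meets any given set of offers, so by inclusion–exclusion it determines the distribution of interests. Hence this class of $(K!,K,K-1)$-tables has $2^K-2$ free parameters. For $K=3$ and $K=4$ this equals $D$.

Having few parameters is not sufficient for constant regret. Two tables that differ in a single row already force logarithmic regret (Observation 6.1).

## 4 The Size of the Constant

In this section $P$ is any table. Let $\zeta_a=\sum_{\mathbf y}P_a(\mathbf y)/c_{\mathbf y}$. Up to logarithmic factors, the constant in [NPS21, Theorem 4] is
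$$\sum_{a:\,\Delta_a>0}\Delta_a\max\{\delta^{-2},\ \zeta_a^2\Delta_a^{-2}\}.$$
We show that the optimal regret is governed by
$$H(T,\Delta)=\sum_{\mathbf y\in\mathcal S}\log(1+x_{\mathbf y}),\qquad x_{\mathbf y}=\min\Big\{\frac1{Kc_{\mathbf y}},\ \frac{T\Delta^2}K\Big\}.$$

### 4.1 Matching upper and lower bounds

Algorithm 1 keeps one optimistic index for each parent value, as `C-UCB` [LMTY20] does, and uses the confidence radius of anytime `MOSS` [AB09, DP16]. Let $\widehat\mu_{\mathbf y,m}$ be the mean of the first $m$ rewards observed with parent value $\mathbf y$, and let
$$\beta(m,t)=\sqrt{\frac1m\log_+\frac t{Km}} .$$

**Algorithm 1** (`BR-MOSS`)

INPUT: $\mathcal S$ and a best-response map $\mathrm{BR}$. In each round $t=1,2,\dots$:

1. For each $\mathbf y$ that has not yet occurred, set $U_{\mathbf y}(t)=1$.
2. For every other $\mathbf y$, let $m$ be the largest power of two not exceeding its number of occurrences so far. Set $U_{\mathbf y}(t)=\widehat\mu_{\mathbf y,m}+\beta(m,t)$.
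3. Play $a_t=\mathrm{BR}(U(t))$.

**Theorem 3.** *On every instance and for every $T$, `BR-MOSS` has $R_T=O(\sqrt{KT})$. If every positive gap is at least $\Delta\in(0,1]$, then*
$$R_T=O\Big(\frac{K+H(T,\Delta)}\Delta\Big),\qquad\text{and hence}\qquad \sup_TR_T=O\Big(\frac K\Delta\log\frac e{K\delta}\Big).$$

The proof is in Section 6.4. The bound does not depend on $N$ and allows several optimal arms. The algorithm does not need $T$, $\Delta$ or the $c_{\mathbf y}$.

**Theorem 4.** *Let $(c_{\mathbf y})_{\mathbf y\in\mathcal S}$ be any positive numbers with sum at most $1/2$. There is a table $P$ with $K$ arms and $\min_aP_a(\mathbf y)=c_{\mathbf y}$ for which the following holds. For every $\Delta\in(0,\frac1{16}]$, every $T$, and every algorithm, even one that knows $P$, $\Delta$ and $T$, there is a reward vector whose positive gaps are all at least $\Delta$ and for which*
$$R_T\ \ge\ \frac{H(T,\Delta)}{6000\,\Delta}.$$

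The proof is in Section 6.5. If $T\ge K/\Delta^2$, then at least half of the $x_{\mathbf y}$ are at least $1$, so $H\ge\frac K2\log2$. Theorems 3 and 4 then agree up to an absolute factor. Thus, in the worst case over tables with given $c_{\mathbf y}$, the whole table is no more useful than its best-response map.

When all $c_{\mathbf y}$ equal $\delta$, the optimal constant has order $\frac K\Delta\log\frac1{K\delta}$. On the same instances $\zeta_a=1/\delta$, so the bound of [NPS21] has order $K/(\delta^2\Delta)$ up to logarithmic factors.

### 4.2 The worst-case regret of `C-UCB-2`

For $n$ parents with $k$ values each, `C-UCB-2` first plays each arm once. After that, in round $t+1$ it maximizes
$$\widehat\mu_a(t)+\zeta_a\sqrt{\frac{\log(k^nt^2/2)}t},$$
where $\widehat\mu_a(t)\in[0,1]$ estimates the expected reward of $a$.

**Theorem 5.** *For every $T\ge4$ there is an instance with one binary parent, two interventions and $\delta=1/(4\sqrt T)$ on which `C-UCB-2` has regret at least $\frac38(T-1)$ after $T$ rounds.*

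The short proof is in Section 6.6. Theorem 5 disproves the conjecture of [NPS21]. It also shows that the term $\delta^{-2}$ in their bound reflects the real behaviour of the algorithm. On the same instance `BR-MOSS` has regret $O(\log(1/\delta))$.

## 5 Discussion and Future Work

The model studied here is also known as bandits with mediator feedback. Metelli et al. [MPDR21] obtained constant regret in it under an overlap condition, and Eldowa et al. [ECMR24] bounded the regret through an information capacity. Recently, Drazkowski et al. [DLOS27] gave an algorithm with worst-case regret $O(\sqrt{\min(N,K)T})$, even against an adversary, and constant regret whenever a unique optimal arm has full support. Their work relaxes the common-support assumption of [NPS21], and it already shows that constant and $\sqrt{KT}$ regret are compatible. All these guarantees take the table as input.

Bilodeau, Wang and Roy [BWR22] allow an approximate table. Liu, Attias and Roy [LAR24] show that some knowledge of the table is needed to improve on the worst-case rate $\sqrt{NT}$. We know of no earlier bound on how much of the table can be unknown while the regret stays constant.

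The first step in the proof of Theorem 1 is the classical argument with two instances that the optimal arm cannot tell apart [GL97]. Conditions of this kind govern bounded regret in structured bandits [LM14] and the success of the greedy algorithm [SXZ25]. Our contribution is the exact bound that such a condition places on the size of a class.

The counting in Lemma 6.5 is modelled on Barnette's proof [Bar71] that a simple $d$-polytope with $f$ facets has at least $(d-1)(f-d)+2$ vertices. Theorem 2 uses the repeated truncations that attain his bound. His theorem does not suffice here, because the polytope of a table need not be simple and may have far more facets than vertices. The simplicial case parallels the indecomposability of simplicial polytopes [She63].

Logarithmic dependence on a rate of free exploration was found by Degenne, Garcelon and Perchet [DGP18] for ordinary bandits with occasional extra observations. Their bounds track individual gaps. Their lower bound assumes a logarithmic guarantee for the algorithm, and their upper bound has additional $\log(1/\Delta)$ and $\log\log$ terms. Theorem 3 covers arbitrary tables, Theorem 4 covers all algorithms, and the two match up to a constant. We borrow from [DGP18] the idea of testing each alternative at its own horizon. Passing optimistic indices to an optimization oracle is standard in combinatorial bandits [CWYW16], and the ordering example is a version of the sleeping bandit [KNS10].

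Two questions remain. Theorem 1 concerns learners who see only the parents and the reward. Other observed nodes can reveal more about the table, and it would be useful to have the corresponding count for a given graph. It would also be interesting to find the count when interventions have unequal costs.

## 6 Proofs of Theorems

### 6.1 Theoretical Preliminaries

**Lemma 6.1.** *Let $\overline X$ be the mean of $m$ independent $[0,1]$-valued variables with expectation $\nu$. For $s\ge0$, both $E(\overline X-\nu-s)_+$ and $E(\nu-\overline X-s)_+$ are at most $m^{-1/2}e^{-2ms^2}$.*

*Proof.* By Hoeffding's inequality, each is at most $\int_0^\infty e^{-2m(s+v)^2}dv\le e^{-2ms^2}\sqrt{\pi/(8m)}$. ∎

Let $n_b(t)$ be the number of pulls of arm $b$ in the first $t$ rounds.

**Lemma 6.2.** *Fix two instances, an arm $a$ and $g>0$. Suppose every arm other than $a$ has gap at least $g$ in the first instance, and $a$ has gap at least $g$ in the second. Let $\kappa_b$ be the Kullback–Leibler divergence of the law of $(Z,Y)$ under arm $b$ in the first instance from its law in the second. Then the regrets of any algorithm on the two instances satisfy*
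$$R_t+R'_t\ \ge\ \frac{gt}4\exp\Big(-\sum_bE[n_b(t)]\,\kappa_b\Big),$$
*where the expectation is taken in the first instance.*

*Proof.* Let $\mathbb P,\mathbb P'$ be the laws of the first $t$ rounds. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_bE[n_b(t)]\kappa_b$ [LS20, Lemma 15.1]. The Bretagnolle–Huber inequality states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $\mathcal E$ [LS20, Theorem 14.2]. For $\mathcal E=\{n_a(t)\le t/2\}$ we have $R_t\ge\frac{gt}2\mathbb P(\mathcal E)$ and $R'_t\ge\frac{gt}2\mathbb P'(\mathcal E^c)$. ∎

We also use three standard facts about polytopes; see [Zie95].

**Lemma 6.3.** *Let $Q$ be a polytope of dimension $j\ge1$.*

1. *The affine hull of a nonempty proper face is the intersection of the affine hulls of the facets containing it.*
2. *At a vertex $v$, the extreme rays of the cone generated by $Q-v$ are the directions of the edges at $v$. The affine hull of a face containing $v$ is spanned by $v$ and the edges of that face at $v$.*
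3. *(Balinski [Bal61]) The graph of $Q$ is $j$-connected. In particular, at least $j$ edges cross any partition of the vertices into two nonempty parts.*

### 6.2 Proof of Theorem 1

For a table $P$ and an arm $a$, let $\mathcal C_a(P)$ be the convex cone generated by the vectors $P_b-P_a$, $b\in\mathcal A$. Call two tables *compatible* if, for every arm $a$,
$$P_a=P'_a\quad\Longrightarrow\quad\mathcal C_a(P)=\mathcal C_a(P').$$
The theorem follows from three lemmas. The first shows that incompatible tables force logarithmic regret.

**Lemma 6.4.** *If two $(N,K,d)$-tables $P,P'$ are not compatible, then the conclusion of Theorem 1 holds for them.*

*Proof.* Let $P_a=P'_a$ and $\mathcal C_a(P)\ne\mathcal C_a(P')$. Both cones are closed and convex, so their polar cones differ. The polar of $\mathcal C_a(P)$ is the set of $x$ for which $a$ maximizes $\langle P_b,x\rangle$ over $b$. After exchanging $P$ and $P'$ if necessary, there is therefore an $x$ for which $a$ is a maximizer under $P$ but not under $P'$.

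Since $P_a$ is a vertex, there is an $x_0$ for which $a$ is the unique maximizer under $P$. For small $\eta>0$, the vector $x+\eta x_0$ makes $a$ the unique maximizer under $P$, and $a$ is still not a maximizer under $P'$. Adding a constant vector or scaling by a positive number preserves both properties. So we may take
$$\mu=\tfrac12\mathbf 1+\eta'(x+\eta x_0)\in[\tfrac14,\tfrac34]^{\mathcal S}$$
for a small $\eta'>0$.

Lemma 6.2 applies to $(P,\mu)$ and $(P',\mu)$ with some $g>0$. Here $\kappa_b=\mathrm{KL}(P_b\|P'_b)$, so $\kappa_a=0$. The number $\kappa=\max_b\kappa_b$ is positive because $P\ne P'$, and finite because all entries are positive.

Let $R$ be the larger of the two regrets at time $T$. Then $\sum_{b\ne a}E[n_b(T)]\le R/g$, and hence $2R\ge\frac{gT}4e^{-\kappa R/g}$. Thus either $R\ge\sqrt T$ or $R\ge\frac g\kappa\log(g\sqrt T/8)$. ∎

We next define the propagation process. Consider a polytope of dimension $d\ge2$ with vertex set $\mathcal A$. Given a set $C\subseteq\mathcal A$:

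- a facet is *fixed* if it contains a vertex of $C$;
- an edge is *fixed* if every facet containing it is fixed;
- all other facets and edges are *loose*.

Note that every edge with an endpoint in $C$ is fixed, and that fixed facets and edges stay fixed when $C$ grows.

Start with $C=\{a_0\}$ for an arbitrary vertex $a_0$, and enlarge $C$ until it equals $\mathcal A$. If some vertex outside $C$ lies on two fixed edges, add it; this is a *free move*. Otherwise add any vertex outside $C$ that has a neighbour in $C$; this is a *paid move*.

**Lemma 6.5.** *The number $h$ of paid moves is at most $(N-2)/(d-1)$. If $d\ge3$ and the polytope is simplicial, then $h\le1$.*

*Proof.* We may assume $h\ge1$. Let $C_0\subset C_1\subset\dots\subset C_h=\mathcal A$ be the values of $C$ at which no free move is available. We call $C_j$ stage $j$. It arises from $C_{j-1}$ by a paid move, which adds a vertex $b_j$, followed by free moves.

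A *block* at stage $j$ is a connected component of the graph on $\mathcal A\setminus C_j$ formed by the loose edges. At every stage:

(i) every edge leaving a block is fixed;

(ii) every vertex of a block lies on at most one fixed edge;

(iii) all edges of a loose facet are loose, so its vertices lie in a single block.

*Step 1: exactly $h$ blocks ever appear.* Let $W$ be the block at stage $j-1$ that contains $b_j$. By (iii), adding a vertex of $W$ to $C$ can newly fix only facets whose vertices lie in $W$. It can therefore newly fix only edges inside $W$. Vertices of other blocks gain no fixed edge, so by (ii) they do not become available for a free move.

By induction over the moves, $C_j\setminus C_{j-1}\subseteq W$. So the other blocks are unchanged, and $W$ is replaced by zero or more blocks that are proper subsets of $W$. Thus each paid move destroys exactly one block, and no block remains at the end.

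*Step 2: assigning vertices to blocks.* Let $W$ be a block at stage $0$. It does not contain $a_0$, so by Lemma 6.3(3) at least $d$ edges leave it. By (i) and (ii), their endpoints in $W$ are distinct. Assign these vertices to $W$.

Now let $W'$ be a block that first appears at stage $j\ge1$, inside the block $W$ of stage $j-1$. The set $W$ is connected by edges that were loose at stage $j-1$, and $W'\subsetneq W$. So one of these edges leaves $W'$. It lies in a facet $F$ that was loose at stage $j-1$.

The facet $F$ has vertices both inside and outside $W'$. By Lemma 6.3(3) applied to $F$, at least $d-1$ edges of $F$ leave $W'$. These edges were loose at stage $j-1$ by (iii), and they are fixed at stage $j$ by (i). By (ii) at stage $j$, their endpoints in $W'$ are distinct and lie on no other fixed edge. Hence these endpoints lay on no fixed edge at stage $j-1$. Assign them to $W'$.

*Step 3: counting.* A vertex can be assigned only at the first stage at which it lies on a fixed edge, and only to the block that contains it at that stage. So no vertex is assigned twice, and $a_0$ is never assigned. Each of the $h$ blocks receives at least $d-1$ vertices. There is a block at stage $0$, and it receives at least $d$. Therefore
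$$N-1\ \ge\ (d-1)h+1,$$
which is the first claim.

For the second claim, note that $C$ contains two adjacent vertices after the first paid move. If a facet is a simplex and has two vertices in $C$, then each of its other vertices lies on two fixed edges, so free moves add them all. Adjacent facets share $d-1\ge2$ vertices, and any two facets are joined by a chain of adjacent facets. Hence free moves add every remaining vertex. ∎

The *type* of an $(N,K,d)$-table $P$ consists of the following data, for a fixed ordering of $\mathcal S$:

- which sets of arms are the vertex sets of faces;
- for each arm $a$, the ordering of its neighbours $b$ given by the lexicographic order of the unit vectors $e_{ab}=(P_b-P_a)/\|P_b-P_a\|$;
- for each pair $a\ne b$, the first parent value $\mathbf y_{ab}$ at which $P_a$ and $P_b$ differ.

There are finitely many types. The propagation process uses only the face structure, so for each type we can fix one run of it.

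**Lemma 6.6.** *Fix a type, and let $h$ be the number of paid moves in its run. There is a set of $K-1+h$ entries such that two compatible tables of this type that agree on these entries are equal.*

*Proof.* Take $K-1$ entries of row $a_0$. For each paid move, which adds a neighbour $b$ of some $a\in C$, take the entry $(b,\mathbf y_{ab})$. Let $P,P'$ be compatible tables of this type that agree on these entries. We show by induction over the moves that they agree on all rows in $C$. This holds initially, because rows sum to one.

Suppose they agree on the rows in $C$, and let $a\in C$. By compatibility $\mathcal C_a(P)=\mathcal C_a(P')$. By Lemma 6.3(2), the two tables have the same set of unit edge vectors at $a$. The type orders the neighbours of $a$ in the same way, so each individual vector $e_{ab}$ is the same for both tables.

By Lemma 6.3(2) again, every fixed facet has the same affine hull for $P$ and for $P'$. By Lemma 6.3(1), every fixed edge spans the same line for both.

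If the next move is free and adds $b$, then $P_b$ and $P'_b$ both lie on the lines of two fixed edges. Two edges at a vertex are not collinear, so $P_b=P'_b$.

If the next move is paid and adds a neighbour $b$ of $a\in C$, then $P_b=P_a+\tau e_{ab}$ and $P'_b=P_a+\tau'e_{ab}$ for some $\tau,\tau'$. These rows agree at $\mathbf y_{ab}$, where $e_{ab}$ is nonzero. Hence $\tau=\tau'$. ∎

We can now prove Theorem 1. Suppose its conclusion fails. By Lemma 6.4, any two tables in $\mathcal P$ are compatible. Let $\phi:\Omega\to\mathcal P$ be continuous and injective, with $\Omega\subseteq\mathbb R^u$ nonempty and open.

The set of tables of a given type is defined by a first-order formula over the reals. By the Tarski–Seidenberg theorem, the type of a table is therefore determined by the signs of finitely many polynomials in its entries. Treat these polynomials one at a time. If a polynomial does not vanish identically on $\phi(\Omega)$, shrink $\Omega$ to an open ball on whose image it has a constant nonzero sign. At the end, all tables in $\phi(\Omega)$ have the same type.

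By Lemma 6.6, reading $K-1+h$ entries gives a continuous injection from $\Omega$ into $\mathbb R^{K-1+h}$. By invariance of domain, $u\le K-1+h$. Lemma 6.5 now gives $u\le D(N,K,d)$, and $u\le K$ in the simplicial case. This contradicts the hypothesis. ∎

**Observation 6.1.** *Two $(N,K,d)$-tables with $d\ge2$ that differ in exactly one row are not compatible.*

*Proof.* Suppose $P,P'$ are compatible and agree outside row $b$. Let $a$ be a neighbour of $b$ under $P$. Since $\mathcal C_a(P)=\mathcal C_a(P')$, the ray from $P_a$ through $P_b$ contains a row of $P'$ other than $P_a$. No three rows of $P$ are collinear, so this row is $P'_b$. The vertex $b$ has at least two neighbours, and their rays meet only at $P_b$. Hence $P'_b=P_b$. ∎

### 6.3 Proof of Theorem 2

Let $h=\lfloor(N-2)/(d-1)\rfloor$ and $N_0=N-(h-1)(d-1)$. Then $h\ge1$ and $N_0\ge d+1$. Fix a $d$-dimensional subspace $L\subset\mathbb R^{\mathcal S}$ of vectors whose entries sum to zero. Call a vertex of a $d$-polytope *simple* if it lies on exactly $d$ facets.

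Let $Q_0\subset L$ be a $d$-polytope with $N_0$ vertices, at least one of which is simple. To obtain one, start from a simplex and repeatedly attach a shallow pyramid to a facet. The last apex is simple, as is every vertex of the initial simplex.

Cut off a simple vertex of $Q_0$ with a hyperplane that separates it strictly from the other vertices. This replaces it by $d$ simple vertices. Cut off one of the new vertices in the same way, and continue until $h-1$ cuts have been made. The result has $N_0+(h-1)(d-1)=N$ vertices. It equals $Q(s^0)$ for some $s^0\in\mathbb R^{h-1}$, where
$$Q(s)=Q_0\cap\{x:\langle w_i,x\rangle\le s_i\text{ for }i=1,\dots,h-1\}$$
and $w_i$ is the normal of the $i$-th cut.

Each vertex of $Q(s^0)$ is of one of two kinds. Either it is a vertex of $Q_0$ that satisfies all cuts strictly, or exactly $d$ defining inequalities are tight at it and their normals are linearly independent on $L$. In both cases, for $s$ in a small ball around $s^0$, the same tight inequalities define a vertex $v_a(s)$ of $Q(s)$. It depends continuously on $s$, and all other inequalities remain strict at it.

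The set of linear functions maximized at $v_a(s)$ depends only on which inequalities are tight, so it does not depend on $s$. These $N$ sets cover all linear functions. Hence $Q(s)$ has no other vertices, and one map $\mathrm{BR}$ selects a maximizing vertex for all $s$ in the ball.

Define
$$P_a=q+\lambda v_a(s),$$
where $q$ is a distribution close to the uniform one, $\lambda>0$ is small, and $s$ is close to $s^0$. These are $(N,K,d)$-tables with all entries at least $1/(2K)$, and $\mathrm{BR}$ is a best-response map for each of them.

The parameters can be recovered from the table. At most one vertex of $Q_0$ was cut off, so at least two of the $v_a(s)$ do not depend on $s$. Their rows determine $\lambda$ and then $q$. Finally, $s_i=\max_a\langle w_i,v_a(s)\rangle$. The class therefore has $(K-1)+1+(h-1)=D(N,K,d)$ free parameters. The regret bound follows from Theorem 3 with $\delta\ge1/(2K)$. ∎

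### 6.4 Proof of Theorem 3

We may generate the rewards from one i.i.d. $\text{Bernoulli}(\mu_{\mathbf y})$ sequence for each $\mathbf y$, so that $\widehat\mu_{\mathbf y,m}$ is defined for all $m$. Throughout this proof $m$ ranges over $1,2,4,\dots$.

Fix any $\Delta\in(0,1]$, let $\varepsilon=\Delta/6$, and let $a^*$ be an optimal arm. We will use
$$\sum_m\sqrt m\,e^{-2m\varepsilon^2}\ \le\ \sum_m\sqrt m\,\min\Big\{1,\frac1{m\varepsilon^2}\Big\}=O(1/\Delta).\tag{1}$$

Define
$$A_t=\sum_{\mathbf y}P_{a^*}(\mathbf y)\big(\mu_{\mathbf y}-U_{\mathbf y}(t)-\varepsilon\big)_+,\qquad B_t=\sum_{\mathbf y}P_{a_t}(\mathbf y)\big(U_{\mathbf y}(t)-\mu_{\mathbf y}-2\varepsilon\big)_+ .$$
Since $\langle P_{a^*},U(t)\rangle\le\langle P_{a_t},U(t)\rangle$, we have
$$\Delta_{a_t}\le\langle P_{a^*},\mu-U(t)\rangle+\langle P_{a_t},U(t)-\mu\rangle\le\frac\Delta2+A_t+B_t .$$
Consequently,
$$\Delta_{a_t}\mathbb 1\{\Delta_{a_t}\ge\Delta\}\le2(A_t+B_t).\tag{2}$$

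**Lemma 6.7.** $\sum_{t\ge1}E[A_t]=O(K/\Delta)$.

*Proof.* If $\mathbf y$ has not yet occurred, then $U_{\mathbf y}(t)\ge\mu_{\mathbf y}$. Hence, by Lemma 6.1,
$$E\big(\mu_{\mathbf y}-U_{\mathbf y}(t)-\varepsilon\big)_+\le\sum_mE\big(\mu_{\mathbf y}-\widehat\mu_{\mathbf y,m}-\beta(m,t)-\varepsilon\big)_+\le\sum_m\frac{e^{-2m\varepsilon^2}}{\sqrt m}\min\Big\{1,\Big(\frac{Km}t\Big)^2\Big\}.$$
Comparison with an integral gives $\sum_{t\ge1}\min\{1,(Km/t)^2\}\le2Km$. Now apply (1) and average over $\mathbf y\sim P_{a^*}$. ∎

**Lemma 6.8.** $\sum_{t\le T}E[B_t]=O\big((K+H(T,\Delta))/\Delta\big)$.

*Proof.* The vector $U(t)$ and the arm $a_t$ are determined by the past, and $Z_t\sim P_{a_t}$. Therefore
$$E[B_t]=E\big(U_{Z_t}(t)-\mu_{Z_t}-2\varepsilon\big)_+ .$$
Fix $\mathbf y$ and let $\ell=1+\log(1+x_{\mathbf y})$. It suffices to show that the rounds with $Z_t=\mathbf y$ contribute $O(\ell/\Delta)$ in expectation.

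The first occurrence of $\mathbf y$ contributes at most $1$. Occurrences number $m+1,\dots,2m$ use the estimate $\widehat\mu_{\mathbf y,m}$. Let $\sigma_m$ be the minimum of $T$ and the round of the $2m$-th occurrence. Since $\beta(m,t)$ is nondecreasing in $t$, these occurrences contribute at most
$$m\big(\widehat\mu_{\mathbf y,m}-\mu_{\mathbf y}-\varepsilon\big)_++m\big(\beta(m,\sigma_m)-\varepsilon\big)_+ .$$
By Lemma 6.1 and (1), the first terms have total expectation $O(1/\Delta)$.

For the second terms, note that $\mathbf y$ occurs in each round with conditional probability at least $c_{\mathbf y}$. It occurs at most $2m$ times up to the stopping time $\sigma_m$. Hence $E[\sigma_m]\le\min\{2m/c_{\mathbf y},T\}$.

Put $\Lambda_m=\log_+\frac{\sigma_m}{Km}$ and $g_m=\log_+\frac1{m\Delta^2}$. Then
$$E[e^{\Lambda_m}]\le1+\min\Big\{\frac2{Kc_{\mathbf y}},\frac T{Km}\Big\}\le1+x_{\mathbf y}\max\Big\{2,\frac1{m\Delta^2}\Big\}\le e^{\ell+g_m}.$$
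By Markov's inequality, $\mathbb P(\Lambda_m>\ell+g_m+s)\le e^{-s}$ for $s\ge0$. Since $\ell\ge1$, it follows that
$$(E[\Lambda_m^2])^{1/2}\le\ell+g_m+\sqrt2\le3\ell+g_m .$$

For $z\ge0$ we have $(z-\varepsilon)_+\le\min\{z,z^4/\varepsilon^3\}$. Taking $z=\beta(m,\sigma_m)=\sqrt{\Lambda_m/m}$ gives
$$m\,E\big(\beta(m,\sigma_m)-\varepsilon\big)_+\le\min\Big\{\sqrt{3m\ell}+\sqrt{mg_m},\ \ \frac{(3\ell+g_m)^2}{m\varepsilon^3}\Big\}.$$

For $m\le\ell/\Delta^2$ use the first bound. The terms $\sqrt{3m\ell}$ sum to $O(\ell/\Delta)$. The terms $\sqrt{mg_m}$ vanish for $m\ge\Delta^{-2}$ and are at most $\sqrt2\,m^{1/4}\Delta^{-1/2}$ otherwise, so they sum to $O(1/\Delta)$.

For $m>\ell/\Delta^2$ we have $g_m=0$, and the second bound sums to $O(\ell/\Delta)$. ∎

By (2) and Lemmas 6.7 and 6.8, the rounds with gap at least $\Delta$ contribute $O((K+H(T,\Delta))/\Delta)$ to the regret. If every positive gap is at least $\Delta$, this is the whole regret. The bound that is uniform in $T$ follows from $x_{\mathbf y}\le1/(K\delta)$ and $K\delta\le1$.

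For the worst-case bound with $T\ge K$, choose $\Delta=\sqrt{K/T}$. Then $H\le K\log2$, and the rounds with smaller gaps contribute at most $T\Delta=\sqrt{KT}$. For $T<K$ we have $R_T\le T\le\sqrt{KT}$. ∎

### 6.5 Proof of Theorem 4

Identify both $\mathcal S$ and $\mathcal A$ with $\{1,\dots,K\}$, with $c_1$ the largest of the $c_j$. Let $\lambda=1-\sum_jc_j\ge\frac12$ and
$$P_b(j)=c_j+\lambda\,\mathbb 1\{b=j\}.$$
Then $\min_bP_b(j)=c_j$. Put $\theta=\Delta/\lambda\le\frac18$.

Let $\mu^1$ equal $\frac12+\theta$ at parent value $1$ and $\frac12$ elsewhere. For $j\ge2$, obtain $\mu^j$ from $\mu^1$ by raising entry $j$ to $\frac12+2\theta$. Under each $\mu^j$, arm $j$ is the unique best arm and all other gaps are at least $\Delta$.

Let $R=\max_jR_T(P,\mu^j)$, and let $\bar n_j=E[n_j(T)]$ under $\mu^1$. Then
$$\Delta\sum_{j\ge2}\bar n_j\le R.\tag{3}$$

Fix $j\ge2$. The divergence of $\text{Bernoulli}(\frac12)$ from $\text{Bernoulli}(\frac12+2\theta)$ is
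$$-\tfrac12\log(1-16\theta^2)\le11\theta^2\le44\Delta^2 .$$
So for the pair $\mu^1,\mu^j$ we have $\kappa_b\le44\Delta^2P_b(j)$. For $t\le T$ this gives
$$\sum_bE[n_b(t)]\kappa_b\le44\Delta^2(c_jt+\bar n_j).$$

Choose $t=\lceil Kx_j/(44\Delta^2)\rceil$. Then $t\le T$, and $44\Delta^2c_jt\le Kc_jx_j+44\Delta^2c_j\le2$. Since regret is nondecreasing in time, Lemma 6.2 with $a=1$ and $g=\Delta$ gives
$$2R\ \ge\ \frac{Kx_j}{176\,\Delta}\exp\big(-2-44\Delta^2\bar n_j\big).$$
As $352e^2\le2601$, we obtain $x_j\le2601\,\frac{R\Delta}K\,e^{44\Delta^2\bar n_j}$. Therefore
$$\log(1+x_j)\le44\Delta^2\bar n_j+2601\,\frac{R\Delta}K .$$

Sum over $j\ge2$ and use (3). Since $x_1$ is the smallest of the $x_j$, the left side sums to at least $H/2$. Hence $H/2\le2645\,R\Delta$, which proves the theorem. ∎

### 6.6 Proof of Theorem 5

Let $\delta=1/(4\sqrt T)\le\frac18$, and take
$$P_1=(\tfrac12,\tfrac12),\qquad P_2=(1-\delta,\ \delta),\qquad\mu=(1,0).$$
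Arm $2$ is optimal, and $\Delta_1=\frac12-\delta\ge\frac38$. The column minima are $\frac12$ and $\delta$, so $\zeta_1=1+2\sqrt T$ and $\zeta_2=3-2\delta$. Hence $\zeta_1-\zeta_2\ge\sqrt T$.

Here $k^n=2$. For $2\le t<T$, the confidence radius of arm $1$ exceeds that of arm $2$ by at least
$$\sqrt T\cdot\sqrt{\frac{2\log t}t}>1 .$$
Both estimates lie in $[0,1]$, so `C-UCB-2` plays arm $1$ in round $t+1$ whatever it has observed. It also plays arm $1$ in one of the first two rounds. Its regret is therefore at least $\frac38(T-1)$. ∎
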